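\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Msep}{\mathfrak{M}^{\mathrm{sep}}}
\newcommand{\Mw}{\mathfrak{M}^{\omega}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Dual Recovery from Sketches with Separable Losses: Near-Minimax Rates and the Suboptimality of Gaussian Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the minimizer of $f(Ax)+\frac{\lambda}{2}\|x\|_2^2$ can be recovered from a sketch of $A$, for a convex and $\mu$-smooth loss $f$. The sketch consists of matrix-vector products chosen without access to $f$, and the estimator is completed by one product with $A^\top$. Lacotte and Pilanci showed that, for polynomially decaying singular values $\sigma_j$, an adaptive Gaussian sketch of size $m$ has relative error $O(\sqrt{\mu/\lambda}\,\sigma_m)$. We determine how far this bound can be improved when $\sigma_m^2\le\lambda/\mu\le\sigma_1^2$ and both dimensions of $A$ exceed a constant multiple of $m$. For separable losses, the minimax error is $\sqrt{\mu/\lambda}\,\sigma_m$ times a critical radius of the spectrum, up to constants and a polylogarithmic change of the sketch size. For $\sigma_j\propto 1/j$, $\lambda/\mu=\sigma_K^2$ and $K\le m\le K^4$, the rate improves from $K/m$ to $(K/m)^{4/3}$, up to logarithms. The upper bound uses a multiscale subsampled sketch, with a recovery map that may take exponential time. Gaussian sketches cannot attain it: for polynomial decay they gain at most a factor $O(\sqrt{\log m})$, whatever the recovery map, even when the exact right singular vectors are supplied. Without separability, we show that the optimal gain is $\min\{1,\omega/\sqrt m\}$, up to constant factors in the error and in the sketch size, where $\omega\ge\sqrt2$ bounds the Gaussian width of the dual tangent cone.
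\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} learning tasks fit several models to one large data matrix $A\in\R^{n\times d}$, by solving programs of the form
\begin{align}\label{eq:primal}
x^*:=\argmin_{x\in\R^d}\Big\{f(Ax)+\frac{\lambda}{2}\|x\|^2\Big\}.
\end{align}
The convex loss $f$ carries the labels. It is therefore useful to compress $A$ once, without reference to $f$, and to recover $x^*$ from the compressed data.

Lacotte and Pilanci~\cite{LP}, extending~\cite{LPP}, do so as follows. They restrict~\eqref{eq:primal} to the range of $S=A^\top\widetilde S$, where $\widetilde S\in\R^{n\times m}$ is Gaussian, compute the dual solution $y$ of the restricted program, and return $\widehat x^{(1)}=-\lambda^{-1}A^\top y$. For a $\mu$-smooth loss they prove that, with high probability,
\begin{align}\label{eq:LP}
\frac{\|\widehat x^{(1)}-x^*\|}{\|x^*\|}\lesssim\sqrt{\frac{\mu}{\lambda}}\,\bigg(\sigma_{m/2+1}+\Big(\frac{2}{m}\sum_{j>m/2}\sigma_j^2\Big)^{1/2}\bigg),
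\end{align}
provided that the right-hand side is below a small constant. For polynomially decaying, square-summable singular values $\sigma_j$, the right-hand side has order $\sqrt{\mu/\lambda}\,\sigma_m$. This improves on the $m^{-1/2}$ rate of oblivious dual random projection~\cite{Zhang}. The lower bounds of~\cite{LP} on the recovery error concern two specific estimators with oblivious embeddings. They leave open whether another sketch or another recovery map can improve on~\eqref{eq:LP}.

\emph{We show that the answer depends on the separability of the loss.} For polynomial decay, the rate~\eqref{eq:LP} is optimal over all smooth convex losses. For losses of the form $\sum_i\ell_i(w_i)$, which are those of empirical risk minimization, it can be improved by a polynomial factor, and we identify that factor up to logarithms. The improvement cannot be obtained with Gaussian embeddings.

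The reason an improvement is possible is that the leading error of $\widehat x^{(1)}$ lies \emph{inside} the chosen subspace. It is caused by the vector $r\in\R^n$ of predictions that the subspace omits. Additional columns of $\widetilde S$ provide linear measurements of $r$. They are too few to reconstruct $r$, but only its effect on the low-dimensional solution is needed, and for a separable loss this effect is governed by sums of nonlinear functions of single coordinates of $r$.

The closest lower bounds that we know of concern quadratic problems. Kacham and Woodruff~\cite{KW} bound the size of an oblivious sketch for ridge regression with a prescribed estimator. Epperly and Webber~\cite{EW} show that a rotation-invariant embedding is minimax optimal for sketch-and-solve least squares, in contrast with what we find here. Matrix-vector lower bounds for linear systems~\cite{DEM,Shamir} treat algorithms that know the right-hand side when choosing their products. Like these last works, we use a rotation-invariant random matrix to handle adaptivity. Our hard losses, however, are not quadratic.

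We borrow several ideas. Our measurements have the recursive form introduced by Braverman and Ostrovsky~\cite{BO}, following Indyk and Woodruff~\cite{IW}, and the telescoping weights in Section~\ref{sec:probes} are those of~\cite{BO}. Our variance bound for signed Lipschitz summands is in the spirit of precision sampling~\cite{AKO} and multilevel Monte Carlo~\cite{Giles}. Treating the top subspace exactly and the remainder at random is familiar from trace estimation~\cite{Hutch}. The lower bound for Gaussian sketches adapts the Fourier argument for deconvolution~\cite{CH}, and it parallels the logarithmic rates for non-smooth functionals~\cite{LNS,CL}. The lower bound for non-separable losses uses soft covering~\cite{HV}.

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants whose values may change. The loss $f:\R^n\to\R$ is convex with a $\mu$-Lipschitz gradient. It is \emph{separable} if $f(w)=\sum_i\ell_i(w_i)$. We set $z^*:=\nabla f(Ax^*)$, so that $x^*=-\lambda^{-1}A^\top z^*$. As in~\cite{LP}, $\mathcal C_{z^*}$ is the intersection of the unit ball with the cone $\{t(y-z^*):t\ge0,\ y\in\mathrm{dom}f^*\}$. Its Gaussian width is $\E\sup_{u\in\mathcal C_{z^*}}\langle u,g\rangle$, with $g\sim\mathcal N(0,I_n)$.

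We fix a known profile $\bar\sigma_1\ge\bar\sigma_2\ge\dots>0$, and we call $A$ \emph{admissible} if $\sigma_j(A)\le\bar\sigma_j$ for all $j$. We put $\theta_j:=\sqrt{\mu/\lambda}\,\bar\sigma_j$ and assume throughout that
\begin{align}\label{eq:standing}
1\le m\le\min\{n,d\},\qquad\theta_m\le1\le\theta_1 .
\end{align}
We also set $\Lambda:=\lceil\log(en\theta_1)\rceil$ and $C_0:=3\cdot10^6$. No constant has been optimized.

\subsection{Sketching schemes}

A \emph{scheme with budget $q$} is a randomized procedure with two stages.
\begin{enumerate}
\item \emph{Sketching.} The scheme is given $A^\top A$, but not $f$. It observes at most $q$ products $As$ or $A^\top\tilde s$, with adaptively chosen vectors.
\item \emph{Recovery.} The scheme is given $f$. It chooses $x_0\in\R^d$ and $y\in\R^n$ as arbitrary measurable functions of what it has seen, and its output is $\widehat x=x_0-\lambda^{-1}A^\top y$.
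\end{enumerate}
A scheme is \emph{Gaussian} if its only products with $A^\top$ in the first stage are the columns of $A^\top\widetilde S$, where $\widetilde S$ has a fixed size and i.i.d.\ $\mathcal N(0,1)$ entries. Its products with $A$ are unrestricted.

The model contains the zero- and first-order estimators of~\cite{LP}, with oblivious, adaptive or Nystr\"om embeddings. Since $A^\top A$ is free, Gaussian schemes include the power method of any order and the embedding given by the exact top right singular vectors. Our upper bounds use $A^\top A$ only to obtain these vectors, and Proposition~\ref{prop:upper} below does without it. Iterative methods, which return to $A$ several times after seeing $f$, are outside the model.

The \emph{risk} of a scheme on a class of pairs $(A,f)$ is the supremum, over the pairs with $A$ admissible and $x^*\ne0$, of
\[
\big(\E\|\widehat x-x^*\|^2\big)^{1/2}\big/\,\|x^*\|.
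\]
We denote by $\Msep_q$ the infimum of the risk over schemes with budget $q$ when $f$ is separable. We denote by $\Mw_q$ the same quantity for the class of pairs, separable or not, for which $\mathcal C_{z^*}$ has width at most $\omega$.

\section{An overview of the results}

\subsection{Main result}

We define the \emph{critical radius} $\delta_m$ as the solution in $(0,1]$ of
\begin{align}\label{eq:critical}
\delta^2=\frac1m\sum_{j=1}^m\min\{\theta_j^2,\delta^{-2}\}.
\end{align}
It exists and is unique, because the right-hand side is positive, continuous, non-increasing in $\delta$, and at most $1$ at $\delta=1$.

\begin{theorem}[Recovery error for separable losses]\label{thm:sep}
Assume~\eqref{eq:standing}.
\begin{enumerate}
\item[(a)] If $q\ge Cm\Lambda^4$, then $\Msep_q\le C\,\theta_m\,\delta_m$.
\item[(b)] If $n,d\ge C_0m$, then $\Msep_m\ge c\,\theta_{C_0m}\,\delta_m$.
\end{enumerate}
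\end{theorem}

One might expect the gain to be the usual sampling rate, the square root of the effective dimension divided by $m$. This is false in general. If $K$ singular values are very large and the others contribute little to~\eqref{eq:critical}, then $\delta_m\asymp(K/m)^{1/4}$. The fourth root comes from losses with affine pieces, whose curvature vanishes at the solution. In part (b) the hard loss is a weighted Huber loss plus a linear term.

\begin{corollary}[Polynomial decay]\label{cor:poly}
Let $\bar\sigma_j\propto j^{-(1+\nu)/2}$ with $\nu>0$, and let $\lambda/\mu=\bar\sigma_K^2$. If $K\le m\le K^{2+2\nu}$ and $n,d\ge C_0m$, then
\begin{align}
c_\nu\Big(\frac Km\Big)^{\frac{(1+\nu)^2}{1+2\nu}}\le\Msep_m\le C_\nu\Big(\frac{K\Lambda^4}{m}\Big)^{\frac{(1+\nu)^2}{1+2\nu}},
\end{align}
where $c_\nu,C_\nu>0$ depend only on $\nu$.
\end{corollary}
\begin{proof}
Let $a=1+\nu$, so that $\theta_j^2=(K/j)^a$. Splitting the sum in~\eqref{eq:critical} at $j=K\delta^{2/a}\le m$ shows that it has order $\min\{K\delta^{2/a-2},K^a\}$. Hence, for every $m\ge K$,
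\[
\delta_m\asymp\min\big\{(K/m)^{a/(4a-2)},\,(K^a/m)^{1/2}\big\},
\]
and the first term is the smaller one when $m\le K^{2a}$. Since $\frac a2+\frac a{4a-2}=\frac{a^2}{2a-1}$, the lower bound follows from Theorem~\ref{thm:sep}(b). For the upper bound, apply part (a) with $\lfloor m/(C\Lambda^4)\rfloor$ in place of $m$. If this integer is below $K$, use $\widehat x=0$ instead.
\end{proof}

For exponential decay, the change of index from $m$ to $C_0m$ outweighs $\delta_m$, and our bounds do not determine the error at a given budget.

\subsection{Comparison with Gaussian sketching}

\begin{theorem}[Lower bound for Gaussian schemes]\label{thm:gauss}
Assume~\eqref{eq:standing} and $n,d\ge C_0m$. On separable losses, every Gaussian scheme with budget $m$ has risk at least
\begin{align}
c\,\frac{\theta_{C_0m}}{\sqrt{\log(em)}}.
\end{align}
This holds already for losses that are the sum of a linear function and of Huber losses on a subset of the coordinates.
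\end{theorem}

For polynomial decay, no recovery map in our model can therefore gain more than a factor $O(\sqrt{\log m})$ over~\eqref{eq:LP} from a Gaussian sketch. A different sketch gains a power of $m/K$, up to logarithms.

\subsection{Non-separable losses and the dual tangent cone}

The analysis in~\cite[Lemma~2]{LP} gains a factor $(\omega+\sqrt m)/\sqrt n$ when $\mathcal C_{z^*}$ has width $\omega$. It assumes that the left singular vectors of $A$ are Haar distributed and independent of $z^*$. The next result gives the dependence on $\omega$ in the absence of such an assumption.

\begin{theorem}[Recovery error in terms of the width]\label{thm:width}
Assume~\eqref{eq:standing} and let $\sqrt2\le\omega\le\infty$.
\begin{enumerate}
\item[(a)] We have $\Mw_{2m}\le4\,\theta_m\min\{1,\omega/\sqrt m\}$.
\item[(b)] If $n,d\ge C_0m$, then $\Mw_m\ge c\,\theta_{C_0m}\min\{1,\omega/\sqrt m\}$.
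\end{enumerate}
\end{theorem}

The case $\omega=\infty$ shows that separability cannot be removed from Theorem~\ref{thm:sep}(a). Table~\ref{tab:rates} collects the rates.

\begin{table}[!h]
\caption{Minimax relative error with budget $m$, under the assumptions of Corollary~\ref{cor:poly}.}
\label{tab:rates}
\centering
\begin{tabular}{llll}
\toprule
Losses & Schemes & Rate & Tight up to\\
\midrule
Smooth convex & All & $(K/m)^{(1+\nu)/2}$ & constants depending on $\nu$\\
Width at most $\omega\in[\sqrt2,\sqrt m]$ & All & $(K/m)^{(1+\nu)/2}\,\omega/\sqrt m$ & constants depending on $\nu$\\
Separable & Gaussian & $(K/m)^{(1+\nu)/2}$ & a factor $O_\nu(\sqrt{\log(em)})$\\
Separable & All & $(K/m)^{(1+\nu)^2/(1+2\nu)}$ & powers of $\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

From now on we take $\mu=\lambda=1$. This is achieved by replacing $A$ with $\sqrt{\mu/\lambda}\,A$ and $f$ with $\lambda^{-1}f(\sqrt{\lambda/\mu}\;\cdot)$, which changes neither $x^*$ nor $\mathcal C_{z^*}$. Admissibility then reads $\sigma_j(A)\le\theta_j$.

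\section{Separable convex optimization with multiscale sketches}\label{sec:upper}

\subsection{The omitted predictions}

For a matrix $B$ with $n$ rows and a vector $r\in\R^n$, let
\[
\alpha(r):=\argmin_\alpha\Big\{f(B\alpha+r)+\tfrac12\|\alpha\|^2\Big\},\qquad z(r):=\nabla f(B\alpha(r)+r).
\]
By the optimality conditions, $\alpha(r)=-B^\top z(r)$, and $z(r)$ is the unique solution of $z=\nabla f(r-BB^\top z)$.

\begin{lemma}[Stability]\label{lem:stab}
With $\Delta=z(r)-z(r')$, we have $\|\Delta\|^2+\|B^\top\Delta\|^2\le\langle\Delta,r-r'\rangle$. In particular, the maps $z$ and $\alpha$ are $1$-Lipschitz.
\end{lemma}
\begin{proof}
Co-coercivity of $\nabla f$ gives $\|\Delta\|^2\le\langle\Delta,r-r'-BB^\top\Delta\rangle$. The last claim follows by the Cauchy--Schwarz inequality.
\end{proof}

Let $Q\in\R^{d\times m}$ have orthonormal columns, and set
\[
B:=AQ,\qquad P^\perp:=I-QQ^\top,\qquad Z:=\|AP^\perp\|.
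\]
After a rotation of $Q$, the columns of $B$ are orthogonal and the $j$-th one has norm at most $\theta_j$. The first-order estimator of~\cite{LP} is $-A^\top y$ with $y:=z(0)$. For the rest of this section, let
\begin{align}\label{eq:r}
r:=-AP^\perp A^\top y,\qquad u^*:=\alpha(r)-\alpha(0).
\end{align}

\begin{lemma}[Correction within the subspace]\label{lem:reduce}
If $Z\le1$, then $\|r\|\le2Z\|x^*\|$, and every $u\in\R^m$ satisfies
\[
\|Qu-A^\top y-x^*\|\le\|u-u^*\|+2Z^2\|x^*\|.
\]
\end{lemma}
\begin{proof}
Let $r^*=AP^\perp x^*$. Since $Ax^*=r^*-BB^\top z^*$, we have $z^*=z(r^*)$ and $Q^\top x^*=\alpha(r^*)$. Lemma~\ref{lem:stab} gives $\|y-z^*\|\le\|r^*\|\le Z\|x^*\|$. Hence $\|r-r^*\|=\|AP^\perp A^\top(y-z^*)\|\le Z^3\|x^*\|$, which proves the first claim. The second follows from Lemma~\ref{lem:stab} and the identity
\[
Qu-A^\top y-x^*=Q(u-u^*)+Q\big(\alpha(r)-\alpha(r^*)\big)-P^\perp A^\top(y-z^*).\qedhere
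\]
\end{proof}

Although $r$ depends on $f$, a linear measurement of it can be prepared in the sketching stage at the cost of two products, because
\begin{align}\label{eq:measure}
\langle\tilde s,r\rangle=\langle BB^\top\tilde s-AA^\top\tilde s,\,y\rangle .
\end{align}
It remains to estimate $u^*$ from non-adaptive linear measurements of $r$.

\subsection{Multiscale probes}\label{sec:probes}

Let $L:=C_1\Lambda$, where $C_1$ is a large universal integer. For a set $J$, let $r_J$ be the vector $r$ with its entries outside $J$ set to zero. A \emph{probe} is generated as follows. Start from $J_0=\{1,\dots,n\}$, and obtain $J_{j+1}$ by keeping each element of $J_j$ independently with probability $1/2$. For $0\le j<L$, draw an independent matrix $\Gamma_j\in\R^{L\times n}$ with i.i.d.\ $\mathcal N(0,1/L)$ entries, and record $\Gamma_jr_{J_j}$. A probe thus consists of $L^2$ linear measurements.

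At level $j$, we find a vector $w$ with at most one non-zero entry that minimizes $\|\Gamma_j(r_{J_j}-w)\|$. We set $\widehat r^{\,j}=w$ if the minimum is at most $\|\Gamma_jr_{J_j}\|/10$, and $\widehat r^{\,j}=0$ otherwise. Given functions $g_1,\dots,g_n$ from $\R$ to a Euclidean space, we estimate $\sum_ig_i(r_i)$ by
\begin{align}\label{eq:ghat}
\widehat g:=\sum_{j=0}^{L-1}\sum_{i=1}^n\kappa_{ij}\,g_i(\widehat r^{\,j}_i),\qquad
\kappa_{ij}:=2^j\one\{i\in J_j\}-2^{j+1}\one\{i\in J_{j+1}\}.
\end{align}

\begin{lemma}[Sums of Lipschitz functions]\label{lem:probe}
Fix $r$. There is an event of probability at least $1-e^{-10\Lambda}$, not depending on the $g_i$, with the following property. Suppose that $\|g_i(r_i+t)-g_i(r_i)\|\le a_i|t|$ whenever $|t|\le|r_i|$. Then $\widehat g$ coincides on this event with a random vector $\widetilde g$, determined by the probe, by $r$ and by the $g_i$, such that
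\[
\E\,\widetilde g=\sum_ig_i(r_i),\qquad\E\|\widetilde g-\E\,\widetilde g\|^2\le1600\,L\,\|a\|^2\|r\|^2 .
\]
\end{lemma}

A Gaussian measurement estimates a linear form $\langle a,r\rangle$ with variance of order $\|a\|^2\|r\|^2$. Lemma~\ref{lem:probe} extends this to nonlinear summands, at a polylogarithmic cost.

\subsection{Algorithm and guarantee}

Write $\delta=\delta_m$ and $k:=|\{j\le m:\theta_j>1/\delta\}|$. From~\eqref{eq:standing} and~\eqref{eq:critical},
\begin{align}\label{eq:facts}
k\le m\delta^4,\qquad\sum_{k<j\le m}\theta_j^2\le m\delta^2,\qquad m\delta^2\ge1,\qquad\delta\ge\theta_m .
\end{align}
With $w^0=B\alpha(0)$, define the centered losses $\bar\ell_i(t):=\ell_i(w_i^0+t)-\ell_i(w_i^0)-y_it$ and
\[
G(u):=\sum_i\bar\ell_i\big((Bu)_i+r_i\big)+\tfrac12\|u\|^2,\qquad
G_0(u):=\sum_i\bar\ell_i\big((Bu)_i\big)+\tfrac12\|u\|^2 .
\]
Since $\alpha(0)=-B^\top y$, the function $G$ differs by a constant from $f(B(\alpha(0)+u)+r)+\frac12\|\alpha(0)+u\|^2$. Its minimizer is therefore $u^*$. The function $G_0$ is known in the recovery stage.

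Gradients of $G$ can be estimated accurately in the last $m-k$ coordinates. In the first $k$ coordinates their noise is too large, and we compare values of $G$ instead. Equation~\eqref{eq:critical} balances the two errors.

\medskip
\noindent\textbf{Algorithm 1} (Corrected dual recovery).
\begin{enumerate}
\item Compute $y=z(0)$ and $R=2\|\Gamma r\|$, where $\Gamma$ is distributed as $\Gamma_0$. Let $\Omega=\{u:G_0(u)\le3R^2\}$.
\item Let $\mathcal V$ be a $\frac{\delta R}{8\theta_1}$-net of the ball of radius $R$ in $\R^k$, with $|\mathcal V|\le(24\theta_1/\delta)^k$. For $v\in\mathcal V$, let $\Omega_v$ be the set of points of $\Omega$ whose first $k$ coordinates equal $v$.
\item On each non-empty $\Omega_v$, run $T=mL$ steps of projected stochastic gradient descent for $G$. Step $t$ has size $2/(t+1)$ and uses the estimate~\eqref{eq:ghat} from the $t$-th probe, which is shared by all $v$. Let $u_v$ be the average of the iterates with weights proportional to $t$.
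\item If $k=0$, let $\widehat u$ be the only candidate. Otherwise, take $48k\Lambda+1$ groups of $\lceil L/\delta^4\rceil$ fresh probes. Estimate each $G(u_v)$ by the median of the group averages, using~\eqref{eq:ghat} for the loss term, and let $\widehat u$ be a candidate with the smallest estimate. If there is no candidate, let $\widehat u=0$.
\item Return $\widehat x=Q\widehat u-A^\top y$.
\end{enumerate}

\begin{proposition}\label{prop:upper}
Let $A$ be admissible, let $f$ be separable, and suppose that $Z\le1$. Besides $AQ$, the sketching stage of Algorithm~1 needs at most $Cm\Lambda^4$ products, and
\[
\big(\E\|\widehat x-x^*\|^2\big)^{1/2}\le C\,(Z\delta_m+Z^2)\,\|x^*\|.
\]
\end{proposition}

If $Q$ spans the top $m$ right singular vectors of $A$, then $Z\le\theta_m\le\delta_m$, and Theorem~\ref{thm:sep}(a) follows. One may also take for $Q$ a basis of the adaptive Gaussian subspace of~\cite{LP}, in which case $Z$ is bounded with high probability by a constant times the right-hand side of~\eqref{eq:LP}.

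Algorithm~1 performs up to $e^{4k\Lambda}$ runs of stochastic gradient descent, so it is not efficient in general. A single run suffices when $m\ge\theta_1^2\sum_{j\le m}\theta_j^2$, since then $k=0$.

\section{Information-theoretic lower bounds}\label{sec:lower}

\subsection{A family of hard instances}

The three lower bounds use one construction. Let
\[
N:=10^6m,\qquad\vartheta:=\theta_{m+N}/\sqrt3,\qquad\tau_0:=\vartheta/(2\sqrt N).
\]
Note that $\theta_{C_0m}/\sqrt3\le\vartheta\le1/\sqrt3$. Let $B\in\R^{N\times m}$ now be a fixed matrix with orthogonal columns, the $j$-th of norm at most $\theta_j/\sqrt2$. Let $O$ be a Haar orthogonal matrix of size $N$, and let $v$ be an independent uniform unit vector of $\R^N$. For a convex $1$-smooth function $h$, set
\begin{align}\label{eq:instance}
A=\begin{bmatrix}B&\vartheta O\\-B&\vartheta O\\0&\vartheta I_N\end{bmatrix},\qquad
f(w^1,w^2,w^3)=h(w^1)-\vartheta^{-1}\langle v,w^3\rangle ,
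\end{align}
and pad $A$ with zeros to size $n\times d$. The matrix $A^\top A=\mathrm{diag}(2B^\top B,3\vartheta^2I_N,0)$ is deterministic and diagonal, with $j$-th entry at most $\theta_j^2$. Hence $A$ is admissible, and knowing $A^\top A$ reveals nothing about $O$. Each product with $A$ or $A^\top$ can be computed from one product with $O$ or $O^\top$.

Put $r:=\vartheta Ov$ and $H:=BB^\top+\vartheta^2I_N$. The optimality conditions of~\eqref{eq:primal} are
\begin{align}\label{eq:reduced}
z=\nabla h(r-Hz),\qquad\alpha=-B^\top z,\qquad x^*=(\alpha,\ v-\vartheta O^\top z,\ 0).
\end{align}
They have a unique solution, and $\|x^*\|\le1+\|\alpha\|+\|z\|$. The first $m$ coordinates of $A^\top y$ do not involve $O$. Thus the first $m$ coordinates $\widehat\alpha$ of the output are a function of the sketching stage and of $f$. For any random choice of $h$ with $x^*\neq0$ that is independent of the randomness of the scheme, the squared risk is at least
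\begin{align}\label{eq:bayes}
\E\,\frac{\|\widehat\alpha-\alpha\|^2}{(1+\|\alpha\|+\|z\|)^2}.
\end{align}

\begin{lemma}[What the sketch reveals about $r$]\label{lem:post}
Consider a randomized procedure that makes at most $m+1$ products with $O$ or $O^\top$, without access to $v$. Let $p\le1000m$, and let $E\in\R^{N\times p}$ have orthonormal columns and be independent of $(O,v)$ and of the procedure. There is a random variable $\mathcal D$, which determines $v$, $E$ and everything seen by the procedure, with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $0.99$, the conditional law of $E^\top r$ given $\mathcal D$ is within total variation distance $0.01$ of a Gaussian law with covariance $\tau^2(I_p-W)$, where $\tau^2\ge2\tau_0^2$, $0\preceq W\preceq I_p$ and $\mathrm{rank}\,W\le m+1$.
\item[(b)] Suppose that either $E$ is fixed and the procedure is the sketching stage of a Gaussian scheme, or the range of $E$ is uniformly distributed in a fixed hyperplane. Then, with probability at least $0.9$, the conclusion of (a) holds with a covariance that is at least $\tau_0^2I_p$.
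\end{enumerate}
\end{lemma}

\subsection{The choice of the loss}

In all three proofs, $h$ contains a vector of responses
\begin{align}\label{eq:responses}
b=E^\top r-\zeta,
\end{align}
where the noise $\zeta$ is independent of $(\mathcal D,r)$. The loss is chosen so that the unknown part of $r$ cancels in~\eqref{eq:reduced}. Then $\alpha$ is a functional of $\zeta$, which the scheme observes only through~\eqref{eq:responses}.

A general scheme can see $\zeta$ without noise along $m+1$ directions. For Theorem~\ref{thm:sep}(b), we therefore let $\alpha$ consist of sums of signs of $\zeta$ over random subsets, which the sketch cannot anticipate. A Gaussian scheme sees every direction of $\zeta$ through noise, and must solve a deconvolution problem. A non-separable loss can hide the subspace $E$ and so impose the same handicap on every scheme. The details are in Appendix~\ref{app:lower}.

\section{Conclusion}

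For polynomially decaying spectra and sketches chosen without the loss, adaptive Gaussian sketching with dual recovery is rate-optimal over all smooth convex losses. It is polynomially suboptimal over separable ones, where the possible gain is the critical radius~\eqref{eq:critical} and requires a non-Gaussian sketch. Three questions remain open: whether the rate of Theorem~\ref{thm:sep} can always be attained in polynomial time, how many logarithmic factors are necessary, and whether Gaussian schemes can realize the gain $\sqrt{\log m}$ that Theorem~\ref{thm:gauss} allows.

\appendices

\section{Proofs of the upper bounds}

We use the following standard bound~\cite[Corollary~5.35]{Vershynin}. For $s\ge s'$, the singular values of an $s\times s'$ standard Gaussian matrix lie in
\begin{align}\label{eq:gauss}
\big[\sqrt s-\sqrt{s'}-t,\ \sqrt s+\sqrt{s'}+t\big]\quad\text{with probability at least }1-2e^{-t^2/2}.
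\end{align}

\subsection{Proof of Lemma~\ref{lem:probe}}

Call level $j$ \emph{regular} if $\frac12\|w\|\le\|\Gamma_jw\|\le2\|w\|$ for all $i$ and all $w\in\mathrm{span}(r_{J_j},e_i)$. The event in the lemma is that all levels are regular and $J_L=\emptyset$. By~\eqref{eq:gauss}, it fails with probability at most $2nLe^{-L/32}+n2^{-L}$, which is at most $e^{-10\Lambda}$ for $C_1$ large enough.

We claim that at a regular level,
\begin{align}\label{eq:decode}
|\widehat r^{\,j}_i-r_i|\le\min\big\{|r_i|,\ 40\,\|r_{J_j\setminus\{i\}}\|\big\}\qquad\text{for all }i\in J_j .
\end{align}
Write $J=J_j$, and let $\epsilon$ be the minimum value in the definition of $\widehat r^{\,j}$. Taking $w=r_ie_i$ shows that $\epsilon\le2\|r_{J\setminus\{i\}}\|$ for every $i\in J$.

If $\epsilon>\|\Gamma_jr_J\|/10$, then $\widehat r^{\,j}=0$ and $|r_i|\le\|r_J\|\le20\epsilon$, which gives~\eqref{eq:decode}. Otherwise $\widehat r^{\,j}$ is a multiple of some $e_{i_0}$, and
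\[
\|\widehat r^{\,j}-r_J\|\le2\epsilon\le\min\big\{4\|r_{J\setminus\{i\}}\|,\ 0.4\,\|r_J\|\big\}.
\]
For $i\ne i_0$ the error equals $|r_i|$. The last display also shows that $\|r_{J\setminus\{i_0\}}\|\le0.4\|r_J\|$. Hence the $i_0$-th entry of $r_J$ has absolute value at least $0.9\|r_J\|$, which bounds the error at $i_0$. This proves~\eqref{eq:decode}.

Now define
\[
\widetilde g:=\sum_ig_i(r_i)+\sum_{j=0}^{L-1}\one\{j\text{ is regular}\}\sum_i\kappa_{ij}\big(g_i(\widehat r^{\,j}_i)-g_i(r_i)\big).
\]
The weights telescope to $\sum_j\kappa_{ij}=1-2^L\one\{i\in J_L\}$, so $\widetilde g=\widehat g$ on the event above. Given $J_0,\dots,J_j$ and $\Gamma_0,\dots,\Gamma_j$, the weights $\kappa_{ij}$ with $i\in J_j$ are independent and uniform on $\{\pm2^j\}$, and the others vanish. The terms of the double sum are therefore centered and mutually orthogonal. By~\eqref{eq:decode},
\[
\E\|\widetilde g-\E\,\widetilde g\|^2\le1600\sum_{j,i}4^ja_i^2\;\E\big[\one\{i\in J_j\}\|r_{J_j\setminus\{i\}}\|^2\big]\le1600\,L\,\|a\|^2\|r\|^2,
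\]
since two distinct indices both belong to $J_j$ with probability $4^{-j}$.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

By~\eqref{eq:facts}, the algorithm uses at most $mL+98k\Lambda L/\delta^4\le Cm\Lambda^2$ probes. With~\eqref{eq:measure}, this gives the stated number of products. By Lemma~\ref{lem:reduce}, it suffices to prove that
\begin{align}\label{eq:goal}
\E\|\widehat u-u^*\|^2\le C\delta^2\|r\|^2 .
\end{align}
The vector $r$ does not depend on the probes. If $r=0$, then $\widehat u=u^*=0$, so we assume $r\neq0$. We first analyze the idealized algorithm in which every $\widehat g$ is replaced by $\widetilde g$. We condition on a value of $R$ with $\|r\|\le R\le4\|r\|$.

\emph{Bounds on $\Omega$.} Each $\bar\ell_i$ is convex and $1$-smooth, with minimum $\bar\ell_i(0)=0$. Hence $\bar\ell_i'(t)^2\le2\bar\ell_i(t)$ and $\bar\ell_i(t+s)\le2\bar\ell_i(t)+s^2$. It follows that $G\le2G_0+\|r\|^2$ and $G_0\le2G+\|r\|^2$. In particular, every $u\in\Omega$ satisfies
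\begin{align}\label{eq:omega}
\|u\|^2\le6R^2,\qquad\sum_i\bar\ell_i'\big((Bu)_i+r_i\big)^2\le2G(u)\le14R^2 .
\end{align}

\emph{One slice contains a good point.} We have $G(u^*)\le G(0)\le\|r\|^2/2$, so $\|u^*\|\le R$. Let $v\in\mathcal V$ be nearest to the first $k$ coordinates of $u^*$, and let $u'$ be $u^*$ with these coordinates replaced by $v$. Then $\|u'-u^*\|\le\delta\|r\|/(2\theta_1)$. Since $G$ is $2\theta_1^2$-smooth,
\[
G(u')\le G(u^*)+\delta^2\|r\|^2/4\le\|r\|^2 .
\]
Thus $G_0(u')\le3\|r\|^2$, and $u'\in\Omega_v$.

\emph{The run on this slice.} Let $B_i'$ consist of the last $m-k$ entries of the $i$-th row of $B$, so that $\sum_i\|B_i'\|^2\le m\delta^2$ by~\eqref{eq:facts}. The gradient of the loss term along the slice is $\sum_ig_i(r_i)$, with $g_i(t)=\bar\ell_i'((Bu)_i+t)B_i'$. We apply Lemma~\ref{lem:probe} with $a_i=\|B_i'\|$. Since each step uses a fresh probe, the stochastic gradients are conditionally unbiased. By~\eqref{eq:omega} and $m\delta^2\ge1$, their second moments are at most $V=CLm\delta^2R^2$.

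For a $1$-strongly convex function on a compact convex set, the method of Step~3 has expected suboptimality at most $2V/(T+1)$ under these conditions~\cite[Theorem~6.2]{Bubeck}. With $T=mL$, we obtain
\begin{align}\label{eq:sgd}
\E\,G(u_v)-G(u^*)\le C\delta^2\|r\|^2 .
\end{align}

\emph{Selection.} Let $k\ge1$, and condition on the candidates. For a candidate $u$, take $g_i(t)=\bar\ell_i((Bu)_i+t)$. Lemma~\ref{lem:probe} applies with $a_i=|\bar\ell_i'((Bu)_i+r_i)|+|r_i|$, and $\|a\|^2\le30R^2$ by~\eqref{eq:omega}. Each group average thus has variance at most $C\delta^4R^4$, and its error is at most $C\delta^2R^2$ with probability at least $3/4$. By Hoeffding's inequality, the median has a larger error with probability at most $e^{-6k\Lambda}$.

Since $\delta\ge n^{-1/2}$, we have $|\mathcal V|\le e^{4k\Lambda}$. So, outside an event of probability $e^{-2\Lambda}$, all medians are accurate and $G(\widehat u)\le G(u_v)+C\delta^2R^2$. This inequality is trivial when $k=0$. By~\eqref{eq:sgd} and the bound $\|\widehat u-u^*\|^2\le2(G(\widehat u)-G(u^*))$, these outcomes contribute at most $C\delta^2\|r\|^2$ to~\eqref{eq:goal}.

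\emph{Exceptional outcomes.} The remaining outcomes are those in which $R\notin[\|r\|,4\|r\|]$, the event of Lemma~\ref{lem:probe} fails for some probe, or some idealized median is inaccurate. Their total probability is at most
\[
Cm\Lambda^2e^{-10\Lambda}+e^{-2\Lambda}\le Cn^{-2}\le C\delta^4 .
\]
The actual algorithm always satisfies $\|\widehat u-u^*\|\le\sqrt6R+\|r\|$, and $\E R^4\le C\|r\|^4$. By the Cauchy--Schwarz inequality, the exceptional outcomes also contribute at most $C\delta^2\|r\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:width}(a)}

Let $Q$ span the top $m$ right singular vectors of $A$, so that $Z\le\theta_m\le1$. For a matrix $\Gamma\in\R^{d\times m}$, apply Lemma~\ref{lem:stab} with $B=[AQ,\ AP^\perp\Gamma]$, which costs $2m$ products. The scheme returns $-A^\top y$ with $y=z(0)$. We have $z^*=z(\tilde r)$, where
\[
\tilde r=(BB^\top-AA^\top)z^*=AP^\perp(I-\Gamma\Gamma^\top)P^\perp x^*.
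\]
Let $\Delta=y-z^*$ and $\Xi=\sup_{u\in\mathcal C_{z^*}}\langle u,-\tilde r\rangle\ge0$. Since $y\in\mathrm{dom}f^*$, Lemma~\ref{lem:stab} gives $\|\Delta\|^2+\|B^\top\Delta\|^2\le\Xi\|\Delta\|\le\Xi^2$. Therefore
\[
\|\widehat x-x^*\|^2=\|A^\top\Delta\|^2\le\|Q^\top A^\top\Delta\|^2+Z^2\|\Delta\|^2\le\Xi^2 .
\]
If $\omega\ge\sqrt m$, take $\Gamma=0$, which yields $\Xi\le Z\|x^*\|$.

Otherwise, let $\Gamma$ have i.i.d.\ $\mathcal N(0,1/m)$ entries. We may assume $P^\perp x^*\ne0$, and we let $e$ be its direction. With $\rho=\|\Gamma^\top e\|$ and an independent $g\sim\mathcal N(0,I_d)$,
\[
(\Gamma\Gamma^\top-I)e\ \overset{\mathrm d}{=}\ (\rho^2-1)e+\frac{\rho}{\sqrt m}\big(g-\langle g,e\rangle e\big).
\]
Here $\E\rho^2=1$ and $\E(\rho^2-1)^2=2/m$. The non-negative variable $\sup_{u\in\mathcal C_{z^*}}\langle P^\perp A^\top u,g\rangle$ has mean at most $Z\omega$ by the Sudakov--Fernique inequality, and variance at most $Z^2$ by the Gaussian Poincar\'e inequality. The triangle inequality in $L^2$ gives
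\[
(\E\,\Xi^2)^{1/2}\le Z\|x^*\|\,\frac{\sqrt2+(\omega+1)+1}{\sqrt m}\le4Z\|x^*\|\frac{\omega}{\sqrt m}.
\]
This proves the claim.\qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Technical preliminaries}

We use two published results.
\begin{itemize}
\item Diaconis and Freedman~\cite{DF}: if $u$ is uniform on the unit sphere of $\R^D$ and $1\le p\le D-4$, then the law of the first $p$ coordinates of $\sqrt D\,u$ is within total variation distance $2(p+3)/(D-p-3)$ of $\mathcal N(0,I_p)$.
\item Zamir and Feder~\cite{ZF}: if $\xi\in\R^p$ has i.i.d.\ entries with finite differential entropy $\mathsf h(\xi_1)$, and $U\in\R^{p\times s}$ has orthonormal columns, then $\mathsf h(U^\top\xi)\ge s\,\mathsf h(\xi_1)$.
\end{itemize}
We write $\mathrm{hub}_\gamma$ for the Huber function, whose derivative is the projection onto $[-\gamma,\gamma]$. It is convex and $1$-smooth.

\subsection{Proof of Lemma~\ref{lem:post}}

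We include the random seed of the procedure in its transcript. By induction, the transcript determines subspaces $\mathcal X$ and $\mathcal Y=O\mathcal X$, together with the restriction of $O$ to $\mathcal X$, and conditionally on the transcript $O$ is a uniform isometry from $\mathcal X^\perp$ onto $\mathcal Y^\perp$. Indeed, a product $Os$ reveals only the image of the component of $s$ orthogonal to $\mathcal X$. If this component is non-zero, the direction of its image is uniform in $\mathcal Y^\perp$, and invariance of the Haar measure gives the claim for the enlarged subspaces. Products with $O^\top$ are symmetric. We append products with $O$ until $\dim\mathcal X=m+1$, and we let $\mathcal D$ consist of the resulting transcript, $v$ and $E$.

By Markov's inequality, $\|P_{\mathcal X}v\|^2\le1/2$ with probability at least $1-2(m+1)/N\ge0.99$. Given $\mathcal D$, the vector $r$ is a known vector plus $\vartheta\|P_{\mathcal X^\perp}v\|\,u$, where $u$ is uniform on the unit sphere of $\mathcal Y^\perp$. The vector $E^\top u$ depends only on the projection of $u$ onto a subspace of $\mathcal Y^\perp$ of dimension at most $p$. The theorem of Diaconis and Freedman with $D=N-m-1$ now gives (a), with $W=E^\top P_{\mathcal Y}E$ and $\tau^2=\vartheta^2\|P_{\mathcal X^\perp}v\|^2/D$.

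For (b), consider first a Gaussian scheme. We may assume that it computes $A^\top\widetilde S$ first. The corresponding products with $O^\top$ involve i.i.d.\ isotropic Gaussian vectors, which span a uniformly distributed subspace. Each later enlargement of $\mathcal Y$ adds a uniform direction in its orthogonal complement. Hence $\mathcal Y$ is uniformly distributed.

In both cases of (b), one of $\mathcal Y$ and $\mathrm{range}(E)$ is thus the range of a standard Gaussian matrix $\Phi$, in a space of dimension at least $N-1$, independent of the other subspace. Let $F$ be an orthonormal basis of that other subspace. Both $\Phi$ and $F$ have at most $1000m$ columns. By~\eqref{eq:gauss} with $t=3$,
\[
\|W\|^{1/2}\le\frac{\|F^\top\Phi\|}{\sigma_{\min}(\Phi)}\le\frac{2\sqrt{1000m}+3}{\sqrt{N-1}-\sqrt{1000m}-3}<0.1
\]
with probability at least $1-4e^{-9/2}>0.95$. On this event and that of (a), $\tau^2(I_p-W)\succeq\tau_0^2I_p$.\qed

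\subsection{Proof of Theorem~\ref{thm:sep}(b)}

\emph{The instance.} Write $\delta=\delta_m$, and set
\[
n_j=\Big\lfloor\frac{1000\min\{\theta_j^2,\delta^{-2}\}}{\delta^2}\Big\rfloor\quad(1\le j\le m),\qquad p=\sum_jn_j,\qquad\beta^2=\frac{\delta^2}{2000},\qquad\gamma=\frac{\tau_0}{20}.
\]
By~\eqref{eq:critical}, $999m\le p\le1000m$. Moreover,
\begin{align}\label{eq:nj}
n_j\beta^2\le\theta_j^2/2,\qquad n_j\beta^4\le1/4000 .
\end{align}
Partition $\{1,\dots,p\}$ into sets $I_j$ of sizes $n_j$, and let the $j$-th column of $B$ be $\beta$ times the indicator of $I_j$. Let $E$ consist of the first $p$ coordinate vectors.

Draw independent variables $\varepsilon_i$, $\xi_i$ and $\chi_i$, uniform on $\{\pm1\}$, $[-1,1]$ and $\{0,1\}$ respectively. Put $\zeta=\gamma(4\varepsilon+\xi)$, define $b$ by~\eqref{eq:responses}, and let
\[
h(w)=\sum_{i\le p}\chi_i\,\mathrm{hub}_\gamma(w_i-b_i).
\]
The loss $f$ is separable. We reveal $\mathcal D$, $\chi$ and all of $b$ in the recovery stage, and we condition on a value of $\mathcal D$ satisfying Lemma~\ref{lem:post}(a).

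\emph{The solution.} Equation~\eqref{eq:reduced} becomes $z_i=\chi_i\,\mathrm{hub}_\gamma'(\zeta_i-(Hz)_i)$ for $i\le p$, and $z_i=0$ otherwise. So $\alpha$ is a function of $(\zeta,\chi)$. Since $z_i(\zeta_i-(Hz)_i)\ge z_i^2$, we have $\|z\|^2+\|\alpha\|^2\le\|z\|\|\zeta\|$. Hence $\|z\|$ and $\|\alpha\|$ are at most $\|\zeta\|\le5\gamma\sqrt p<1$. In particular $x^*\ne0$, and the denominator in~\eqref{eq:bayes} is at most $9$.

The equation decouples over the sets $I_j$. Let $X_j=\sum_{i\in I_j}\chi_i\varepsilon_i$, and suppose that $|X_j|\le\beta^{-2}$. The choice $z_i=\gamma\chi_i\varepsilon_i$ on $I_j$ gives $|(Hz)_i|\le\gamma(\beta^2|X_j|+\vartheta^2)\le2\gamma$. As $\varepsilon_i\zeta_i\ge3\gamma$, this choice solves the equation on $I_j$. By uniqueness,
\begin{align}\label{eq:alphaj}
\alpha_j=-\beta\gamma X_j\qquad\text{whenever }|X_j|\le\beta^{-2}.
\end{align}

\emph{The signs remain hidden.} Suppose first that $E^\top r$ has exactly the Gaussian law of Lemma~\ref{lem:post}(a). Let $U\in\R^{p\times(m+1)}$ have orthonormal columns whose span contains the range of $W$. Let $Y=\zeta+\tau g$, with $g$ standard Gaussian. The components of $b$ in $\mathrm{range}(U)$ and in its orthogonal complement can be simulated from $U^\top\zeta$ and from $Y$, respectively. Since $(\varepsilon,U^\top\zeta)$ is a function of $\zeta$,
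\[
I(\varepsilon;b)\le I(\varepsilon;U^\top\zeta)+I(\varepsilon;Y\mid U^\top\zeta)\le I(\varepsilon;U^\top\zeta)+I(\zeta;Y).
\]
The entries of $\zeta$ have variance at most $17\gamma^2$. The capacity of the Gaussian channel gives $I(\zeta;Y)\le17\gamma^2p/(2\tau^2)\le0.011p$. The Gaussian upper bound on entropy and the inequality of Zamir and Feder give
\[
I(\varepsilon;U^\top\zeta)=\mathsf h\big(U^\top(4\varepsilon+\xi)\big)-\mathsf h(U^\top\xi)\le(m+1)\big(\tfrac12\log(34\pi e)-\log2\big)\le0.005p .
\]
The signs are independent, so $\sum_iI(\varepsilon_i;b)\le I(\varepsilon;b)\le0.02p$. By Pinsker's inequality, $\sum_i\E(\E[\varepsilon_i\mid b])^2\le0.04p$. Every function $\widehat\varepsilon(b)$ with values in $[-1,1]^p$ thus satisfies $\E\|\widehat\varepsilon-\varepsilon\|^2\ge0.96p$. This squared error is at most $4p$, so under the true law of $E^\top r$ its expectation is still at least $0.92p$.

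\emph{Conclusion.} Under the true law, let $\zeta'$ be a conditionally independent copy of $\zeta$ given $b$. Define $\varepsilon'$, $X_j'$ and $\alpha'$ from $\zeta'$ and the same $\chi$. The previous step gives $\E\|\varepsilon-\varepsilon'\|^2\ge1.8p$. Since $\chi$ is independent of $(b,\zeta,\zeta')$,
\[
\E\|\widehat\alpha-\alpha\|^2\ge\tfrac12\E\|\alpha-\alpha'\|^2,\qquad
\sum_j\E(X_j-X_j')^2\ge\tfrac14\E\|\varepsilon-\varepsilon'\|^2\ge0.45p .
\]
Using $\E X_j^4\le3n_j^2$ and~\eqref{eq:nj},
\[
\E\Big[(X_j-X_j')^2\,\one\big\{\max(|X_j|,|X_j'|)>\beta^{-2}\big\}\Big]\le4\beta^4\,\E\big[X_j^4+X_j'^4\big]\le0.006\,n_j .
\]
By~\eqref{eq:alphaj}, we conclude that $\E\|\widehat\alpha-\alpha\|^2\ge0.2\,\beta^2\gamma^2p\ge c\,\delta^2\vartheta^2$. Averaging over $\mathcal D$ in~\eqref{eq:bayes} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We need a noise distribution whose asymmetry is erased by Gaussian smoothing.

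\begin{lemma}\label{lem:fejer}
There is a random variable $\xi$ with $|\xi|\ge1/4$ and $\E\,\mathrm{sign}\,\xi\ge0.2$ such that, for $s\ge1$ and an independent $g\sim\mathcal N(0,1)$, the laws of $\xi+sg$ and $-\xi+sg$ are within total variation distance $Ce^{-s^2}$.
\end{lemma}
\begin{proof}
The Fej\'er kernel $\varphi(x)=(1-\cos\pi x)/(\pi x)^2$ has Fourier transform $(1-|t|/\pi)_+$. By Poisson summation,
\[
\phi(t):=\sum_{x\in\mathbb Z+1/4}\varphi(x)e^{\mathrm itx}=\sum_{l\in\mathbb Z}\mathrm i^{\,l}\Big(1-\frac{|t-2\pi l|}{\pi}\Big)_+ .
\]
Since $\phi(0)=1$, the weights $\varphi(x)$ define a law on $\mathbb Z+1/4$, and we let $\xi$ have this law. Then
\[
\E\,\mathrm{sign}\,\xi=\frac{16}{\pi^2}\Big[\Big(1-\frac1{\sqrt2}\Big)\Big(1-\frac1{7^2}+\frac1{9^2}-\frac1{15^2}+\cdots\Big)-\Big(1+\frac1{\sqrt2}\Big)\Big(\frac1{3^2}-\frac1{5^2}+\frac1{11^2}-\frac1{13^2}+\cdots\Big)\Big].
\]
The first alternating series is at least $48/49$, and the second is at most $0.08$. This gives $\E\,\mathrm{sign}\,\xi\ge0.2$.

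Let $D$ be the difference of the densities of $\xi+sg$ and $-\xi+sg$. Its Fourier transform is $\widehat D(t)=(\phi(t)-\phi(-t))e^{-s^2t^2/2}$. The first factor is bounded, Lipschitz, and zero on $[-\pi,\pi]$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|D\|_{L^1}^2\le\pi\!\int(1+x^2)D(x)^2\,dx=\frac12\int\big(|\widehat D|^2+|\widehat D'|^2\big)\le C\!\int_\pi^\infty(1+s^4t^2)e^{-s^2t^2}dt\le Ce^{-2s^2}.\qedhere
\]
\end{proof}

Let $p=1000m$, and let $E$ consist of the first $p$ coordinate vectors. Let the first column of $B$ be $\beta=(2p)^{-1/2}$ times the indicator of $\{1,\dots,p\}$, and let the other columns vanish. This is allowed because $\theta_1\ge1$. Choose $s=C\sqrt{\log(em)}\ge1$ so large that the distance in Lemma~\ref{lem:fejer} is at most $0.01/p$, and set $\gamma=\tau_0/(8s)$.

Draw a single uniform sign $\varepsilon$ and i.i.d.\ copies $\xi_1,\dots,\xi_p$ of $\xi$. Put $\zeta_i=8\gamma\varepsilon\xi_i$, define $b$ by~\eqref{eq:responses}, and let
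\[
h(w)=\sum_{i\le p}\mathrm{hub}_\gamma(w_i-b_i).
\]
In~\eqref{eq:reduced} we have $|z_i|\le\gamma$, and so $|(Hz)_i|\le\gamma(\beta^2p+\vartheta^2)\le\gamma$. Since $|\zeta_i|\ge2\gamma$, it follows that $z_i=\gamma\,\mathrm{sign}\,\zeta_i$ for $i\le p$. Thus $\|z\|<1$, $\|\alpha\|<1$, $x^*\ne0$, and
\[
\varepsilon\alpha_1=-\beta\gamma\sum_{i\le p}\mathrm{sign}\,\xi_i .
\]
By Chebyshev's inequality, $\varepsilon\alpha_1\le-0.1\,\beta\gamma p$ with probability at least $0.9$.

Condition on a value of $\mathcal D$ satisfying Lemma~\ref{lem:post}(b). A Gaussian vector with covariance at least $\tau_0^2I_p$ is the sum of a $\mathcal N(0,(8\gamma s)^2I_p)$ vector and an independent vector. By Lemmas~\ref{lem:post} and~\ref{lem:fejer}, the laws of $b$ given $\varepsilon=1$ and given $\varepsilon=-1$ are therefore within total variation distance $0.03$. Hence $\varepsilon\widehat\alpha_1\ge0$ with probability at least $0.48$. With probability at least $0.38$, we then have
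\[
|\widehat\alpha_1-\alpha_1|\ge0.1\,\beta\gamma p\ge c\,\vartheta/\sqrt{\log(em)} .
\]
Averaging over $\mathcal D$ in~\eqref{eq:bayes} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:width}(b)}

\emph{The instance.} Let $p=\min\{m,\lfloor\omega^2\rfloor-1\}$, so that $p\ge\min\{m,\omega^2/3\}$. Let the first column of $B$ be $e_N/\sqrt2$, and let the other columns vanish. Let $E$ be a uniformly distributed orthonormal $p$-frame in $e_N^\perp$. We grant the scheme the additional product $O^\top e_N$, so that $\mathcal D$ determines $r_N$.

Set $\eta=1/60$ and $M=\lceil100((1+\eta^2)^p-1)\rceil$. By Bernoulli's inequality, $\log M\le100\eta^2p$. Draw $\zeta^1,\dots,\zeta^M$ independently from $\mathcal N(0,\eta^2\tau_0^2I_p)$, and let $\mathcal K$ be their convex hull. We consider two equally likely hypotheses. Under $\mathsf H_0$, the noise $\zeta$ is one of the $\zeta^l$, chosen uniformly. Under $\mathsf H_1$, it is a fresh sample from $\mathcal N(0,\eta^2\tau_0^2I_p)$. With $b$ as in~\eqref{eq:responses}, define
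\[
\mathcal S=\{(x,t)\in\R^p\times\R:\dist(x,\mathcal K)\le t\},\qquad
h(w)=\tfrac12\dist\big((E^\top w-b,\ w_N-r_N),\ \mathcal S\big)^2 .
\]
The set $\mathcal S$ is closed and convex, so $h$ is convex and $1$-smooth. Up to a linear term, $f$ depends on a projection of rank $p+1$. Hence $\mathrm{dom}f^*$ lies in an affine subspace of dimension $p+1$, and $\mathcal C_{z^*}$ has width at most $\sqrt{p+1}\le\omega$.

\emph{The solution.} If $\zeta\in\mathcal K$, then $z=0$ solves~\eqref{eq:reduced}, so $\alpha=0$. In general $z=Ez'-te_N$, where $(z',-t)$ belongs to a normal cone of $\mathcal S$. As $\mathcal S$ is the epigraph of a $1$-Lipschitz function, $\|z'\|\le t$. Therefore $\alpha_1=t/\sqrt2$ and $\|z\|\le2\alpha_1$. In particular $x^*\ne0$, since $\alpha_1=0$ forces $z=0$.

The gradient of $\frac12\dist(\cdot,\mathcal S)^2$ at a point is the difference between the point and its projection onto $\mathcal S$. By~\eqref{eq:reduced}, that projection is
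\[
\big(\zeta-(1+\vartheta^2)z',\ (\tfrac32+\vartheta^2)t\big)\in\mathcal S .
\]
It follows that $\dist(\zeta,\mathcal K)\le(\frac52+2\vartheta^2)t\le6\alpha_1$.

Under $\mathsf H_1$, we have $\dist(\zeta,\mathcal K)\ge\|\zeta\|-\max_l\langle\zeta/\|\zeta\|,\zeta^l\rangle$, and the two terms are independent. With probability at least $1/2$, the first is at least $\eta\tau_0\sqrt p/2$. With probability at least $1/2$, the second is at most $\eta\tau_0\sqrt{2\log M}\le\eta\tau_0\sqrt p/4$, by the Gaussian tail bound $\frac12e^{-t^2/2}$ and a union bound. So under $\mathsf H_1$, with probability at least $1/4$,
\[
\alpha_1\ge a_0:=\eta\tau_0\sqrt p/24 .
\]

\emph{The hypotheses are hard to distinguish.} Let $\psi$ be the density of $\mathcal N(0,\tau_0^2I_p)$, and let $\bar\psi=\E\,\psi(\cdot-\zeta^1)$. A Gaussian integral gives $\int\E\,\psi(x-\zeta^1)^2/\bar\psi(x)\,dx=(1+\eta^2)^p$. Consequently,
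\[
\E\int\frac{\big(\frac1M\sum_l\psi(x-\zeta^l)-\bar\psi(x)\big)^2}{\bar\psi(x)}\,dx=\frac{(1+\eta^2)^p-1}{M}\le0.01 .
\]
The expected total variation distance between the mixture and $\bar\psi$ is thus at most $0.05$. Condition on a value of $\mathcal D$ satisfying Lemma~\ref{lem:post}(b). The joint laws of $(\zeta^1,\dots,\zeta^M,b)$ under the two hypotheses are then within total variation distance $0.07$.

If $\widehat\alpha_1>a_0/2$ with probability at least $0.09$ under $\mathsf H_0$, then the ratio in~\eqref{eq:bayes} is at least $a_0^2/4$ on this event. Otherwise, under $\mathsf H_1$, we have both $\widehat\alpha_1\le a_0/2$ and $\alpha_1\ge a_0$ with probability at least $0.25-0.16=0.09$. On that event, since $a_0\le1$,
\[
\frac{|\widehat\alpha_1-\alpha_1|}{1+\|\alpha\|+\|z\|}\ge\frac{\alpha_1/2}{1+3\alpha_1}\ge\frac{a_0}{8}.
\]
Averaging over $\mathcal D$ shows that the risk is at least $ca_0\ge c\,\vartheta\sqrt{p/m}$, which is the claim.\qed

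\end{document}
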